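# CONDITIONAL LOWER BOUNDS FOR THE ON-LINE COMPUTATION OF CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained finite-time optimal control (CFTOC) problem with a fixed linear plant and horizon $N$ can be solved on-line to high accuracy in a nearly linear number of operations. Its explicit solution can be faster to evaluate, but may be very large. We show that, under versions of the strong exponential time hypothesis (SETH), no general method combines the two advantages. We construct one stabilizable time-invariant plant, with bounds on the inputs only and a fixed linear or quadratic cost, whose first optimal input decides the satisfiability of Boolean formulas. Under nonuniform SETH, no table of polynomial size, however it is computed, reduces the on-line time for this plant to $N^{1-\delta}$ times a polynomial in the bit length of the state, for any $\delta>0$. Under SETH, neither does the reuse of work between states. For a variant of the input bounds, and again under SETH, such a speed-up requires an off-line effort almost linear in the number of critical regions.

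**Key words.** constrained finite time optimal control, multiparametric programming, storage demand, on-line complexity, strong exponential time hypothesis

**AMS subject classifications.** 49N10, 68Q17, 93C55, 90C05, 90C20, 90C31

## 1. Introduction.

The optimizer of a CFTOC problem with linear or quadratic cost is a piecewise affine (PWA) function of the state [5, 6]. Receding horizon control can therefore be implemented by evaluating a function that was computed off-line. Baotić, Borrelli, Bemporad, and Morari [3] showed that the polyhedral regions of this function need not be stored: one affine descriptor per region and lists of neighbors suffice. Search trees [22] use more memory and less time. In both cases the table grows at least as fast as the number $N_{\mathcal P}$ of regions.

An on-line solver needs no table. For a fixed plant, interior point methods reach high accuracy in a number of operations nearly linear in the horizon $N$ [9, 13]. Many methods aim between these two extremes. They use warm starts [10], partial or coarse explicit solutions [19, 24], explicit solutions of single stages [16], or neural networks [17]. The joint comparison of time and storage for explicit and on-line methods is left open in [3]. In its basic form, the question is whether a table of size polynomial in $N$ can always make the on-line time polynomially smaller than $N$.

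We prove that it cannot, unless exhaustive search for formula satisfiability can be beaten by an exponential factor with the help of a precomputed table. The counterexample is a single time-invariant plant with fixed weights and fixed input bounds. Every state is feasible, the zero input lies strictly within the bounds, and the quadratic program is nondegenerate in the sense of [3]. It is already hard to compute one component of the first input with error $1/4$. The reduction is unconditional, and the lower bounds drawn from it are conditional. They concern the worst case and count bit operations. The plant has eigenvalues on the unit circle, and the hard states are large.

The construction starts from the proposal in [3] to recognize regions from the value function. If constraints switch in pairs, the value function can be a single quadratic although the optimizer has many regions. Later stages then do not disturb earlier ones, and the optimal trajectory can execute a program exactly. We make it execute the program many times along the horizon and report the outcome to the first input.

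Conditional lower bounds are known for the maximum of many affine functions, the problem to which [3] reduces the linear cost case [7, 23]. Gajulapalli et al. [11] obtain such bounds for polynomial storage and unlimited off-line time. We borrow the splitting of the variables from [23], and from [11] the use of nonuniform SETH to bound storage. These results need a growing dimension, since in a fixed dimension polynomial storage permits logarithmic search [8]. Hence they do not apply to a fixed plant. Hardness results for multiparametric programs, such as [18], concern off-line analysis. Inverse optimality results [14] build a separate optimization problem for each PWA function.

Section 2 fixes the model and states the results. Section 3 constructs the plant and treats the two cost functions in turn. Section 4 illustrates the mechanism on a small example.

## 2. CFTOC, its on-line implementation, and main results.

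A prime denotes transposition, $\mathbf 1$ is a vector of ones, and vector inequalities hold elementwise. We write $y^+=\max(y,0)$ and $y^-=(-y)^+$, also elementwise. The letter $C$ denotes absolute constants.

**2.1. CFTOC problem formulation.** Consider the system $x_{k+1}=Ax_k+Bu_k$. Its input is split as $u=(g,p,v)$, where $v$ is a scalar, and is subject to

$$g\ge-\beta\mathbf 1,\qquad -\beta\mathbf 1\le p\le\beta\mathbf 1,\qquad -\beta\le v\le1. \tag{1}$$

The main case is $\beta=1$. The variant $\beta=0$, which switches $p$ off and puts the zero input on the boundary, is used to count regions. Given $x_0$, we minimize over $U=(u_0,\dots,u_{N-1})$ either the linear cost

$$J=\|Q^{x_N}x_N\|_1+\sum_{k=0}^{N-1}\big(\|Q^xx_k\|_1+\|Q^uu_k\|_1\big) \tag{2a}$$

or the quadratic cost

$$J=x_N'Q^{x_N}x_N+\sum_{k=0}^{N-1}\big(x_k'Q^xx_k+u_k'Q^uu_k\big). \tag{2b}$$

We denote by $v_0^*$ the last component of the first input of an optimizer. Assertions about $v_0^*$ refer to every optimizer.

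**2.2. Model of computation and hypotheses.** Algorithms are deterministic and have random access to memory. Time is counted in bit operations. A *$b$-bit state* is an integer vector with entries smaller than $2^b$ in absolute value, and we always take $b\ge\log_2N$. The factors $b^{O(1)}$ below absorb the cost of arithmetic on numbers with $b^{O(1)}$ digits.

DEFINITION 1. *An algorithm* evaluates the control law *at $x_0$ if it returns a number within $1/4$ of the component $v_0$ of some optimizer.*

HYPOTHESIS 1. *There is no $\delta>0$ for which the satisfiability of Boolean formulas of size $m$ in $n\le m$ variables can be decided in time $2^{(1-\delta)n}m^{O(1)}$.*

HYPOTHESIS 2. *The same holds if the algorithm may consult a table of $2^{(1-\delta)n}m^{O(1)}$ bits that depends only on $n$ and $m$.*

SETH [15] implies Hypothesis 1, because a $k$-CNF without repeated clauses has size $O(n^k)$. In the same way, nonuniform SETH, which allows such a table, implies Hypothesis 2. The use of general formulas, which weakens the assumption, follows [1].

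**2.3. Main results.** The first theorem needs no hypothesis.

THEOREM 1. *There are a stabilizable rational pair $(A,B)$, rational weights of full column rank for* (2a)*, and rational positive definite weights for* (2b) *with the following property, for either cost and for $\beta\in\{0,1\}$.*

*For every $m$ there is an integer $G=m^{O(1)}$, computable in time $m^{O(1)}$. Let $\varphi$ be a formula of size $m$ in $n$ variables, and let the integers $N,M$ satisfy*

$$N\ge2G,\qquad MN\ge2^{n+3}G. \tag{3}$$

*Then in time $N(m+\log MN)^{O(1)}$ one can compute vectors $x^\circ,x^\Delta$ such that the $x^{(i)}=x^\circ+ix^\Delta$, $0\le i\le M$, are $b$-bit states with $b=(m+\log MN)^{O(1)}$, and the following hold.*

(a) *If $\varphi$ is unsatisfiable, then $v_0^*\le0$ at every $x^{(i)}$.*

(b) *If $\varphi$ is satisfiable, then $v_0^*=1$ at some $x^{(i)}$ with $i<M$.*

(c) *If $\varphi$ is unsatisfiable and $\beta=0$, then on the segment from $x^{(0)}$ to $x^{(M)}$ the optimizer is unique and has at most $(2^n+N)m^{O(1)}$ affine pieces.*

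For a segment of states, let $N_{\mathcal P}$ be the smallest number of affine pieces of an optimizer function $U^*(x)$ on it.

THEOREM 2. *Consider the problem of Theorem 1 with either cost. Fix $\delta\in(0,1)$ and an integer $c\ge1$.*

(i) *Assume Hypothesis 2 and $\beta\in\{0,1\}$. No algorithm evaluates the control law at all $b$-bit states in time $O(N^{1-\delta}b^c)$, even with an arbitrary table of $O((Nb)^c)$ bits for each pair $(N,b)$.*

(ii) *Assume Hypothesis 1 and $\beta\in\{0,1\}$, and fix a rational $\gamma>0$. No algorithm evaluates the control law at $M=\lceil N^\gamma\rceil$ equally spaced $b$-bit states on a line in total time $O(MN^{1-\delta}b^c)$.*

(iii) *Assume Hypothesis 1 and $\beta=0$. No algorithm processes a segment with $b$-bit endpoints off-line in time $O(N_{\mathcal P}^{1-\delta}(Nb)^c)$ and then evaluates the control law at each $b$-bit state of the segment in time $O(N^{1-\delta}b^c)$.*

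Part (i) covers every form of stored data. Part (ii) covers warm starts and homotopy methods. Part (iii) concerns methods that compute only a small part of the explicit solution.

*Remark 2.1.* For $m=n^{O(1)}$, the states used in the proof of Theorem 2 have $(\log N)^{O(1)}$ bits. In (i) this cannot be reduced to a fixed multiple of $\log N$, since a complete table would then have polynomial size. The order of the plant is a large absolute constant, which we have not tried to reduce.

## 3. A plant whose control law decides satisfiability.

Let $\sigma$ replace each entry $y_i$ of a vector by the pair $(y_i^+,y_i^-)$. Let the matrix $D$ replace it by $(y_i,-y_i)$. Then

$$Dy=\sigma(y)-\sigma(-y),\qquad \sigma(y)'\sigma(-y)=0,$$

and, in both the $1$-norm and the $2$-norm,

$$\|\sigma(y)\|=\|y\|,\qquad \|\sigma(y)-\sigma(\tilde y)\|\le\|y-\tilde y\|. \tag{4}$$

**3.1. A piecewise linear machine.** Let $T(s)=2|s|-1$, which maps $[-1,1]$ onto itself, and let $T^j$ be its $j$th iterate.

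DEFINITION 2 (program). *The machine has an input $t\in[-1,1]$ and registers $s,r_1,\dots,r_{14},f$, which are initially zero. Its instructions are*

$$\text{LOAD: } s\leftarrow t,\qquad \text{FOLD: } s\leftarrow T(s),\qquad \text{READ: } r_i\leftarrow s,$$

$$\text{NOR: } r_i\leftarrow-\max(r_j,r_l),\qquad \text{OUT: } f\leftarrow r_1^+ .$$

*A* program *is a list of instructions in which* OUT *occurs once, at the end. The final value of $f$ is its* output *$F(t)$.*

LEMMA 1. *From $\varphi$ one can compute in time $m^{O(1)}$ a program, whose length $L=m^{O(1)}$ depends only on $m$, with the following properties.*

(a) *If $\varphi$ is unsatisfiable, then $F=0$ on $[-1,1]$.*

(b) *If $\varphi$ is satisfiable, there is $t^*\in(-1,-\frac12)$ such that $F(t)\ge2^{-n-1}$ whenever $|t-t^*|\le2^{-n-3}$.*

(c) *On an interval of length $\ell$, the register contents after any given step form a PWA function of $t$ with $O(n^2(2^n\ell+1))$ pieces.*

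*Proof.* By the theorems of Spira [21] and Barrington [4], a formula of size $m$ can be converted in polynomial time into an equivalent permutation branching program of width five and length $m^{O(1)}$. Store its current node as five indicator bits. Each step reads a variable $\chi$ and replaces each bit by one of two old bits $a_1,a_0$, according to whether $\chi$ is true or false. The new bit is

$$\mathrm{NOR}\big(\mathrm{NOR}(\neg\chi,a_1),\mathrm{NOR}(\chi,a_0)\big).$$

Negations and constants can also be obtained from NOR. Thus fourteen Boolean registers suffice to evaluate $\varphi$ and leave its value in $r_1$, and no register is read before it is written.

Run this computation on the machine. To read variable $j$, execute LOAD, then FOLD $j+1$ times, then READ. Pad the beginning with LOAD instructions to fix the length.

Given $t$, call variable $j$ true if $T^{j+1}(t)\ge0$, and put $\nu=\min_{1\le j\le n}|T^{j+1}(t)|$. By induction, a written register $r_i$ is at least $\nu$ if its Boolean value is true and at most $-\nu$ if it is false. This proves (a).

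For (b), put $s_{n+2}=0$ and $s_j=\epsilon_j(1+s_{j+1})/2$ for $j=n+1,\dots,0$. Here $\epsilon_2,\dots,\epsilon_{n+1}\in\{-1,1\}$ encode a satisfying assignment, $\epsilon_1=1$, and $\epsilon_0=-1$. Then $t^*=s_0$ lies in $(-1,-\frac12)$, and $T^j(t^*)=s_j$. For $j\le n+1$, this is a nonzero multiple of $2^{j-n-2}$ with sign $\epsilon_j$. Since $T^j$ has Lipschitz constant $2^j$, the signs persist for $|t-t^*|\le2^{-n-3}$, and there $\nu\ge2^{-n-1}$.

For (c), split $[-1,1]$ into intervals of length $2^{-n}$ on which $T^0,\dots,T^{n+1}$ are affine. Each register is continuous in $t$ and agrees at every point with $0$ or with one of the $\pm T^j$. On each interval these functions have $O(n^2)$ crossing points. ☐

Next we store the program in a number, using a Cantor encoding as in [20]. Number the instructions $1,\dots,K$ and put $\rho=2K+1$. The *code* of the list $i_1,\dots,i_L$ is $q=\sum_j2i_j\rho^{-j}\in[0,1)$. A *configuration* is a vector $\mathbf c=(e,q,t,s,r_1,\dots,r_{14},f)$, where $e$ stands for the constant $1$.

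LEMMA 2. *There are an integer $d\ge1$ and rational matrices $W_0,\dots,W_d$ such that*

$$\Phi(\mathbf c)=W_d\,\sigma(W_{d-1}\,\sigma(\cdots\sigma(W_0\mathbf c)\cdots)) \tag{5}$$

*has the following property. Let $q$ be the code of a program of length $L$, let $|t|\le1$, and let $\mathbf c=(1,q,t,0,\dots,0)$. For $j<L$, the configuration $\Phi^j(\mathbf c)$ consists of $e=1$, the code of the remaining instructions, $t$, and the register contents after $j$ steps. Moreover, $\Phi^L(\mathbf c)=(0,\dots,0,F(t))$ and $\Phi^{L+1}(\mathbf c)=0$.*

*Proof.* For an instruction $i$ other than OUT, let $\Phi_i$ execute it, with $2|s|-e$ in place of $T(s)$. Let it also replace $q$ by $\rho q-2ie$ and set $f=0$. For OUT, put $\Phi_i(\mathbf c)=(0,\dots,0,r_1^+)$. Define

$$a_i=(2ie-\rho q)^++(\rho q-(2i+1)e)^+,$$

$$\Phi(\mathbf c)=\sum_{i=1}^K\big[(\Phi_i(\mathbf c)-\rho a_i\mathbf 1)^+-(-\Phi_i(\mathbf c)-\rho a_i\mathbf 1)^+\big].$$

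During the execution, $\rho q\in[2i_1,2i_1+1]$, where $i_1$ is the next instruction. Hence $a_{i_1}=0$, and $a_i\ge1$ for $i\ne i_1$. All entries of all $\Phi_i(\mathbf c)$ lie in $[-\rho,\rho]$, so $\Phi(\mathbf c)=\Phi_{i_1}(\mathbf c)$. No term depends on $f$, so $\Phi(0,\dots,0,f)=0$.

Finally, $\Phi$ is composed of rational linear maps and positive parts. Both $y$ and $y^+$ are linear functions of $\sigma(y)$, so $\Phi$ can be arranged in layers as in (5). ☐

**3.2. A linear clock.** The machine will be restarted by a rotation through the angle $\alpha$ with $e^{\mathrm i\alpha}=(3+4\mathrm i)/5$.

LEMMA 3. *For each integer $S\ge1$ there is an explicit integer $G=S^{O(1)}$ with the following property. Given $N$, one can compute in time $N(\log 2NS)^{O(1)}$ integers $0<\tau<H\le(2NS)^{O(1)}$ such that*

$$|H\cos k\alpha-\tau|\ge1,\qquad 0\le k\le N,$$

*and consecutive elements of $\mathcal K=\{k\ge0: H\cos k\alpha>\tau\}$ differ by more than $S$ and at most $G$. Note that $0\in\mathcal K$.*

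*Proof.* Let $\langle\cdot\rangle$ denote the distance to $2\pi\mathbb Z$. We use Baker's theorem [2, Theorem 3.1]: a nonzero linear form in fixed logarithms of algebraic numbers, with integer coefficients bounded by $X\ge2$, has modulus at least $X^{-\kappa}$ for a constant $\kappa$. The number $e^{\mathrm i\alpha}$ is not an algebraic integer, hence not a root of unity. Applying the theorem to $\log e^{\mathrm i\alpha}$ and $\log(-1)$ gives an integer $\kappa\ge1$ with

$$\langle j\alpha\rangle\ge(2j)^{-\kappa}\qquad(j\ge1). \tag{6}$$

Put $\omega=(2S)^{-\kappa}/8$ and $H=4(N+1)/\omega^2$. Compute the $N+1$ numbers $H\cos k\alpha$ with error at most $1$. Among the $N+2$ candidates $H-4(N+1+i)$, $0\le i\le N+1$, one is at distance at least $2$ from all the computed values. Take it as $\tau$. Then $1-2\omega^2\le\tau/H\le1-\omega^2$. From $1-a^2/2\le\cos a\le1-2a^2/\pi^2$ on $[-\pi,\pi]$ we get

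$$\langle k\alpha\rangle\le\omega\ \Rightarrow\ k\in\mathcal K\ \Rightarrow\ \langle k\alpha\rangle<\pi\omega .$$

If two elements of $\mathcal K$ differ by $j\ge1$, then $\langle j\alpha\rangle<2\pi\omega<(2S)^{-\kappa}$. By (6), $j>S$.

Let $j_0=7/\omega$. By the pigeonhole principle and (6), some $j$ with $1\le j\le j_0$ satisfies $(2j_0)^{-\kappa}\le\langle j\alpha\rangle\le\omega$. For any $k$, the angles $(k+ij)\alpha$, $1\le i\le7(2j_0)^\kappa$, go around the whole circle in steps of at most $\omega$. One of them is therefore within $\omega$ of zero. So we may take $G=7j_0(2j_0)^\kappa$. ☐

**3.3. The plant and its reference trajectory.** The state is $x=(z,w,\xi,\zeta)$ and the dynamics are

$$z_{k+1}=A_zz_k+p_k,\quad w_{k+1}=w_k+v_k,\quad \xi_{k+1}=g_k,\quad \zeta_{k+1}=y(z_k,\xi_k). \tag{7}$$

Here $w$ is a scalar and $z=(e,q,t,\Delta,\theta,\tau,h_1,h_2)$. The matrix $A_z$ adds $\Delta$ to $t$, rotates $(h_1,h_2)$ by $\alpha$, and fixes the other entries.

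To define the linear map $y$, split $\xi=(\xi^0,\dots,\xi^d)$ and $y=(y^0,\dots,y^d)$, with $\xi^j$ of the same size as $\sigma(y^j)$. Put $\iota(z)=(e,q,t,0,\dots,0)$ and $h=h_1-\tau$. Let $V$ be a matrix with $V\sigma(a,h)=a^+-h^+\mathbf 1$ for all configurations $a$ and scalars $h$. Define

$$\mathbf c(\xi)=W_d\xi^d+V\xi^0,$$

$$y^0=\eta\,(\iota(z)+h\mathbf 1,\;h),\qquad y^1=\eta W_0\mathbf c(\xi),\qquad y^j=\eta W_{j-1}\xi^{j-1}\quad(2\le j\le d).$$

Let $f(\xi)$ be the last entry of $\mathbf c(\xi)$, and put

$$\lambda(z,\xi)=\eta\,(\theta-f(\xi)).$$

We fix $\eta$ as the reciprocal of an integer, so small that in both the $1$-norm and the $2$-norm

$$\|y(z,\xi)\|\le\tfrac1{10}\|(z,\xi)\|,\qquad|\lambda(z,\xi)|\le\tfrac1{10}\|(z,\xi)\|. \tag{8}$$

This determines $A$ and $B$. The feedback $p=-A_zz$, $v=-w$, $g=0$ is deadbeat, so $(A,B)$ is stabilizable.

All initial states will have the form $x_0=(z_0,0,0,0)$. We write $y_k$ and $\lambda_k$ for the values of $y$ and $\lambda$ at time $k$.

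DEFINITION 3 (reference trajectory). *The* reference trajectory *from $x_0$ is generated by $p_k=0$, $v_k=0$, $g_k=\sigma(y_k)$. Its quantities carry a bar.*

The reference trajectory satisfies (1) and is positively homogeneous in $x_0$.

Take the program of Lemma 1, with code $q$. Apply Lemma 3 with $S=d(L+1)$, which defines the number $G$ of Theorem 1. Assume (3). For $0\le\mu\le G/N$ let $z(\mu)$ have the entries

$$e=1,\quad q,\quad t=-1+\mu,\quad\Delta=\frac1N,\quad\theta=\frac{\eta^{1+dL}\,2^{-n-2}}N,\quad\tau,\quad(h_1,h_2)=(H,0). \tag{9}$$

Put $\mu_i=iG/(MN)$.

LEMMA 4. *Along the reference trajectory from $z_0=z(\mu)$, we have $\bar f_k\ge0$ for $0\le k\le N$. In addition:*

(a) *If $\varphi$ is unsatisfiable, then all these $\bar f_k$ vanish, for every $\mu$.*

(b) *If $\varphi$ is satisfiable, then $\bar f_k\ge2N\theta$ for some $k$ with $1\le k\le N$ and some $\mu=\mu_i$ with $i<M$.*

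(c) *The reference input sequence is a PWA function of $\mu$ with $O(n^2(2^nG+N))$ pieces.*

*Proof.* We have $\bar t_k=-1+\mu+k/N\in[-1,\frac12]$, so $\|\iota(\bar z_k)\|_\infty\le1\le|\bar h_k|$. Therefore $V\bar\xi^0_{k+1}$ equals $\eta\,\iota(\bar z_k)$ if $k\in\mathcal K$ and is zero otherwise. Following the blocks $\xi^1,\dots,\xi^d$ through $d$ steps gives

$$\bar{\mathbf c}_k=\eta^d\,\Phi(\bar{\mathbf c}_{k-d})+\begin{cases}\eta\,\iota(\bar z_{k-1})&\text{if }k-1\in\mathcal K,\\0&\text{otherwise,}\end{cases}$$

where $\bar{\mathbf c}_k=0$ for $k\le0$. Elements of $\mathcal K$ are more than $d(L+1)$ apart. By Lemma 2 and induction, each execution therefore ends before the next begins. Within the horizon we obtain

$$\bar{\mathbf c}_{k+1+jd}=\eta^{1+jd}\,\Phi^j(\iota(\bar z_k)),\qquad k\in\mathcal K,\quad0\le j\le L, \tag{10}$$

and $\bar{\mathbf c}$ vanishes at all other times. Thus $\bar f$ equals $\eta^{1+dL}F(\bar t_k)$ at the times $k+1+dL$, $k\in\mathcal K$, and is zero otherwise. This gives nonnegativity and (a).

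For (b), take $t^*$ from Lemma 1. Let $k$ be the largest element of $\mathcal K$ with $-1+k/N\le t^*$. Then $0\le t^*+1-k/N<G/N$. For some $i<M$, the choice $\mu=\mu_i$ therefore gives

$$|\bar t_k-t^*|\le G/(MN)\le2^{-n-3}.$$

Since $k<N/2$ and $1+dL\le S<G\le N/2$, this execution ends within the horizon. It produces $\bar f_{k+1+dL}\ge\eta^{1+dL}2^{-n-1}=2N\theta$.

For (c), the entries of $\bar y_k^0$ do not change sign as $\mu$ varies, so $\bar\xi^0_{k+1}$ is affine in $\mu$. By (10) and Lemma 1(c), each $\bar{\mathbf c}_k$ has $O(n^2(2^nG/N+1))$ pieces. For $j\ge1$, the block $\bar\xi^j_{k+j}$ is a fixed piecewise linear function of $\bar{\mathbf c}_k$, so it obeys the same bound. Adding the numbers of breakpoints over all $k$ proves (c). ☐

It remains to choose weights that make the optimal trajectory follow the reference trajectory.

LEMMA 5. *For each of the two costs there are weights as in Theorem 1 and a constant $C_0$ with the following property. Let $x_0=(z_0,0,0,0)$ satisfy*

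$$\|x_0\|_2\ge1,\qquad\theta_0\ge C_0N^3\|x_0\|_2^{1/2}, \tag{11}$$

*and suppose that $\bar f_k\ge0$ for $0\le k\le N$.*

(a) *If all $\bar f_k$ vanish, then $v_0^*\le0$. If also $\beta=0$, the reference input sequence is the unique optimizer.*

(b) *If $\bar f_k\ge2N\theta_0$ for some $k$ with $1\le k\le N$, then $v_0^*=1$.*

The proof occupies the next two subsections. For a feasible trajectory, put $\varepsilon_k=g_k-\sigma(y_k)$. Since $\|A_z^k\|\le C(k+1)$, the bounds (1) give

$$\|z_k-\bar z_k\|\le C\beta N^2,\qquad|w_k|\le N. \tag{12}$$

By (4) and (8), in both norms,

$$\|\xi_{k+1}-\bar\xi_{k+1}\|\le\|\varepsilon_k\|+\tfrac1{10}\|\xi_k-\bar\xi_k\|+\tfrac1{10}\|z_k-\bar z_k\|. \tag{13}$$

**3.4. Proof of Lemma 5, linear cost case.** Take $Q^u=\frac1{10}I$ and $Q^{x_N}=Q^x$, where

$$\|Q^xx\|_1=\|\xi-D\zeta\|_1+\tfrac1{10}\|\xi\|_1+\|z\|_1+R,\qquad R=|w+\lambda|+|w-\eta\theta| .$$

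This expression vanishes only at $x=0$, so $Q^x$ has full column rank.

For scalars $a\ge-\beta$ and $r$, we have $|a-r|\ge|a-r^+|+r^--2\beta$. Summing over the entries gives

$$\|g_k-Dy_k\|_1\ge\|\varepsilon_k\|_1+\|y_k\|_1-C\beta,$$

whereas $\|\bar g_k-D\bar y_k\|_1=\|\bar y_k\|_1$. Let $\Xi=\sum_{k=0}^N\|\xi_k-\bar\xi_k\|_1$. By (12) and (13), $\sum_k\|\varepsilon_k\|_1\ge\frac9{10}\Xi-C\beta N^3$.

Now compare $J$ with $\bar J$. Up to $C\beta N^3$, the terms $\|y_k\|_1$ lose at most $\frac1{10}\Xi$ in total, and the terms in $\|\xi_k\|_1$ and $\|g_k\|_1$ lose at most $\frac2{10}\Xi$. Hence

$$J-\bar J\ \ge\ \tfrac6{10}\Xi+\sum_{k=0}^N(R_k-\bar R_k)+\tfrac1{10}\sum_{k=0}^{N-1}|v_k|-C\beta N^3. \tag{14}$$

By (8) and (12), the middle sum is at least $-\frac1{10}\Xi-CN^3$. An optimal trajectory has $J\le\bar J$, so $\Xi\le CN^3$. Along it,

$$|\lambda_k-\bar\lambda_k|+|\theta_k-\theta_0|\le CN^3. \tag{15}$$

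Vary $v_0$ within its bounds and keep the other optimal inputs fixed. This shifts $w_1,\dots,w_N$, which stay bounded by $N$, and changes no other state. Take $C_0$ large. By (11) and (15), each term $|w_k-\eta\theta_k|$, $k\ge1$, has slope $-1$ in $v_0$.

In case (a), $\bar\lambda_k=\eta\theta_0$, so each term $|w_k+\lambda_k|$, $k\ge1$, has slope $+1$. The cost is a constant plus $\frac1{10}|v_0|$, and $v_0^*=0$. In case (b), some $\bar\lambda_k$ is at most $-\eta\theta_0$, and the corresponding term has slope $-1$. The total slope is at most $-2+\frac1{10}$, and $v_0^*=1$.

Finally, let $\beta=0$ in case (a). Every feasible trajectory has $z_k=\bar z_k$ and $R_k\ge\lambda_k+\eta\theta_0$, with equality on the reference trajectory. The middle sum in (14) is then at least $-\frac1{10}\Xi$. Thus $J-\bar J\ge\frac12\Xi+\frac1{10}\sum_k|v_k|$, which proves optimality and uniqueness. ☐

**3.5. Proof of Lemma 5, quadratic cost case.** Take $Q^u=\frac12I$ and

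$$x'Q^{x_N}x=\tfrac12\|\xi\|_2^2-2\xi'D\zeta+9\|\zeta\|_2^2+\|z\|_2^2+w^2+2w\lambda(z,\xi),$$

$$x'Q^xx=x'Q^{x_N}x-8\|y(z,\xi)\|_2^2 .$$

We have $2\xi'D\zeta\le\frac14\|\xi\|_2^2+8\|\zeta\|_2^2$ and $2|w\lambda|\le\frac12w^2+2\lambda^2$. Together with (8), these give $Q^{x_N}\succeq Q^x\succeq\frac3{20}I$.

Since $\xi_0=0$ and $\zeta_0=0$, substituting (7) into the cost yields

$$J=\sum_{k=0}^{N-1}\Big[\Psi(g_k,y_k)+\tfrac12\|p_k\|_2^2+\tfrac12v_k^2\Big]+\sum_{k=0}^N\Big[\|z_k\|_2^2+w_k^2+2w_k\lambda_k\Big], \tag{16}$$

where

$$\Psi(g,y):=\|g\|_2^2-2g'Dy+\|y\|_2^2=\|g-\sigma(y)\|_2^2+2g'\sigma(-y). \tag{17}$$

For $g\ge0$, the function $\Psi$ is nonnegative and vanishes exactly at $g=\sigma(y)$. It is the Fenchel–Young penalty used for neural networks in [12]. Here it is a quadratic form, because $y^+$ and $y^-$ always occur together.

Consider the optimal trajectory. We have $J\le\bar J=\sum_k\|\bar z_k\|_2^2$ and $\|\bar z_k\|_2\le CN\|x_0\|_2$. Positive definiteness then gives $\|x_k\|_2\le CN^2\|x_0\|_2$. From $g_k\ge-\mathbf 1$ and (17) we get $\Psi(g_k,y_k)\ge\|\varepsilon_k\|_2^2-2\|y_k\|_1$. Using (16), $J\le\bar J$, and (12), we find

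$$\sum_k\|\varepsilon_k\|_2^2\le2\sum_k\big(\|y_k\|_1+\|\bar z_k\|_2\|z_k-\bar z_k\|_2+|w_k\lambda_k|\big)\le CN^4\|x_0\|_2 .$$

By (8), (12), and (13), it follows that $|\lambda_k-\bar\lambda_k|\le CN^2\|x_0\|_2^{1/2}$. At the optimizer, therefore,

$$\frac{\partial J}{\partial v_0}=v_0+2\sum_{k=1}^N(w_k+\lambda_k)=2\eta\Big(N\theta_0-\sum_{k=1}^N\bar f_k\Big)+O\big(N^3\|x_0\|_2^{1/2}\big).$$

For $C_0$ large, this is positive in case (a) and negative in case (b). Hence $v_0^*=-\beta$ and $v_0^*=1$, respectively.

Finally, let $\beta=0$ in case (a), so that $p_k=0$. The reference inputs minimize $\sum_k\Psi(g_k,y_k)$ over all feasible inputs. At the reference inputs, the remaining terms of (16) have zero derivative in each $g_j$, because $\bar w=0$. Their derivative in $v_j$ is $2\eta(N-j)\theta_0>0$. So the first-order optimality conditions hold, and strict convexity of $J$ makes the reference sequence the unique optimizer. ☐

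**3.6. Proofs of the main results.**

*Proof of Theorem 1.* The vectors (9) satisfy $1\le\|z(\mu)\|_2\le2H$. Choose an integer

$$\Lambda\ge2H\,(C_0N^3/\theta)^2$$

that is a multiple of $\rho^L$, $MN$, and $1/\theta$. This is possible with $(m+\log MN)^{O(1)}$ bits. Put $x^{(i)}=(\Lambda z(\mu_i),0,0,0)$. These are equally spaced integer vectors, and (11) holds on the whole segment from $x^{(0)}$ to $x^{(M)}$. By homogeneity, Lemma 4 applies after scaling by $\Lambda$. Lemma 5 then gives (a) and (b), and together with Lemma 4(c) it gives (c). The time bound follows from Lemmas 1 and 3. ☐

*Proof of Theorem 2.* For a rational $\gamma>0$, consider the following procedure.

```
ALGORITHM 1.
1. Put N = 8G⌈2^(n/(1+γ))⌉ and M = ⌈N^γ⌉
2. Compute the vectors of Theorem 1 for the formula φ
3. Evaluate the control law at x^(0), ..., x^(M-1)
4. Report SATISFIABLE if and only if some result exceeds 1/2
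```

Condition (3) holds, so the procedure is correct by Theorem 1. We may take $b=m^{O(1)}$ depending only on $m$, and $N$ depends only on $n$ and $m$. Steps 1 and 2 take time $2^{n/(1+\gamma)}m^{O(1)}$. With any of the algorithms excluded in the theorem, step 3 would take time

$$O(MN^{1-\delta}b^c)\le2^{(1-\delta/(1+\gamma))n}m^{O(1)} .$$

Both exponents are smaller than $n$ by a constant factor. This proves (ii).

For (i), take $\gamma=c$. The table depends only on $n$ and $m$ and has at most $2^{cn/(1+c)}m^{O(1)}$ bits, which contradicts Hypothesis 2.

For (iii), take $1+\gamma\ge2c/\delta$, and run the off-line phase on the segment of Theorem 1 before step 3. If $\varphi$ is unsatisfiable, Theorem 1(c) bounds the time of this phase by

$$\big((2^n+N)m^{O(1)}\big)^{1-\delta}\,O\big((Nb)^c\big)\le2^{(1-\delta/2)n}m^{O(1)} .$$

If the phase exceeds this bound, stop and report SATISFIABLE. Otherwise continue with step 3. This contradicts Hypothesis 1. ☐

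## 4. Example.

The effect behind (17) appears already in the multiparametric quadratic program

$$J^*(x)=\min_{u_1,u_2\ge0}\ (u_1-x)^2+(u_2+x)^2. \tag{18}$$

Its optimizer is $\sigma(x)$. The critical regions are $x\ge0$ and $x\le0$, with active sets $\{2\}$ and $\{1\}$ in their interiors. Nevertheless, $J^*(x)=x^2$ on the whole line. A preceding stage whose cost-to-go is (18) sees only a quadratic function, so its own optimizer is unaffected by the switch. The weights of section 3.5 repeat this cancellation at every stage.

*Remark 4.1.* The constraint gradients in (18) are linearly independent, but the two active sets are not nested and the gradient of $J^*$ does not distinguish the regions. Thus [3, Lemma 1 and Theorem 8] need the nestedness of neighboring active sets as an assumption, since it does not follow from nondegeneracy alone. The descriptor built from the optimizer in [3, section 3.2.2] is not affected by this example.

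## 5. Conclusion.

One linear plant with bounded inputs can test a Boolean formula on many assignments along its optimal trajectory and report the outcome through its first input. For both the linear and the quadratic cost, this has two consequences for worst-case bit complexity.

1. Under Hypothesis 2, no polynomial amount of stored data makes the on-line time polynomially smaller than the horizon.
2. Under Hypothesis 1, sharing work between states does not do so either. For the bounds with $\beta=0$, such a speed-up requires off-line work almost linear in the number of regions.

A general guarantee of small storage and sublinear on-line time must therefore rest, under these hypotheses, on further assumptions about the plant or the range of states.
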